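\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{On the Exact Trade-off between Oversmoothing and Oversquashing: Sharp Cheeger Inequalities for Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph neural network resists oversquashing when its graph has large conductance $\phi$, and resists oversmoothing when the graph has a small spectral gap $\lambda_2$. Cheeger's inequality limits how well both goals can be met. We determine the exact limit for $d$-regular graphs. For every $d\ge3$, and every rational conductance threshold below the supremum attained by large $d$-regular graphs, the infimum of $\lambda_2$ is given by an explicit finite convex program. Mohar's classical bound is sharp precisely when $d(1-\phi)/2$ is an integer. We also find both optimal constants in Cheeger's inequality as $\phi\to0$:
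\[
\Big(\frac{d}{4\lfloor d/2\rfloor}-o(1)\Big)\phi^2\ \le\ \lambda_2\ \le\ \Big(\frac{2(d-2)}{d}+o(1)\Big)\phi .
\]
Thus the usual constant $1/2$ is optimal for even degrees and for no odd degree. All but finitely many cubic graphs satisfy $\lambda_2\ge\frac34\phi^2$, and $\frac34$ is best possible. The matching examples use an expander embedding lemma whose hypothesis on the embedded graph is necessary as well as sufficient.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) compute by passing messages along edges, so the graph itself limits what a deep network can do. Two such limits have received particular attention.

\textbf{Oversmoothing} is the loss of differences between node features under repeated averaging \cite{li,oono}. A smaller spectral gap makes this loss slower.

\textbf{Oversquashing} is the loss of information that has to cross a narrow cut \cite{alonyahav,topping}. A larger conductance excludes such cuts.

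Haghir Chehreghani \cite{source} formulates graph rewiring in terms of these two quantities and asks whether the graph, in particular a sparse one, can be chosen to balance them optimally. That paper studies the complexity of each objective separately, with two tools. One is an embedding of a given graph as an induced subgraph of a cubic graph with controlled conductance. The other is Cheeger's inequality $\phi^2/2\le\lambda_2\le2\phi$, which is applied in both directions to cubic graphs and also serves as the paper's description of the trade-off for regular graphs.

How far can these tools be improved, and what is the optimal balance? We answer the second question exactly for every degree. In doing so we find which graphs can be embedded at a given conductance, and we show that neither Cheeger constant is the right one for cubic graphs of small conductance.

\subsection{Contributions}

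We write $h=d\phi$ for the edge expansion of a $d$-regular graph.

\begin{enumerate}
\item \textbf{Exact Trade-off:} Every $d$-regular graph with expansion at least $h$ has $\lambda_2\ge1-R_d(h)/d$, where $R_d(h)$ is the value of a finite convex program. For every $h$ below the best expansion of large $d$-regular graphs, this bound is approached by a positive fraction of the eigenvalues of arbitrarily large graphs (Theorem~\ref{thm:main}).

\item \textbf{Sharp Cheeger Constants:} We evaluate $R_d(h)$ at all integers $h$ and asymptotically as $h\to0$. We obtain both optimal constants in Cheeger's inequality for each degree (Theorem~\ref{thm:cheeger}). For cubic graphs they are $3/4$ and $2/3$, in place of $1/2$ and $2$.

\item \textbf{Embedding and Rewiring:} In the same range of $h$, a graph is an induced subgraph of arbitrarily large $d$-regular graphs of expansion at least $h$ if and only if it has maximum degree at most $d$ and maximum average degree at most $d-h$ (Lemma~\ref{lem:embed}). From an expander of large girth, the optimal trade-off can be approached with a number of edge edits independent of its size (Theorem~\ref{thm:rewire}).
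\end{enumerate}

\subsection{Related Work}

\textbf{The trade-off in GNNs.}
The conflict between the two phenomena is discussed in \cite{fosr} and derived from Cheeger's inequality in \cite{giraldo}. Like these works and the introduction of \cite{source}, we regard a small gap as protection against oversmoothing. The formal spectral problem in \cite{source} maximizes the gap instead; our upper Cheeger constant concerns that direction. We do not use the hardness claims of \cite{source}.

\textbf{Cheeger inequalities.}
The discrete inequality goes back to \cite{dodziuk,alonmilman}. The best lower bound on the gap in terms of $d$ and $\phi$ that we know of is Mohar's \cite{mohar}, which gives $\lambda_2\ge1-\sqrt{1-\phi^2}$. The parity of $d$ also matters in recent work on the minimum gap of regular graphs of given \emph{order} \cite{zhu,abdi}, which is a different extremal problem. Our proof of the upper constant uses a radial test function in the manner of \cite{nilli}. Its value agrees with a statistical-physics calculation for random two-block regular graphs \cite{kk}.

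\textbf{Spectral radius of sparse graphs.}
Hayes \cite{hayes} bounded the spectral radius by $2\sqrt{k(d-k)}$ for graphs of maximum degree $d\ge2k$ that can be oriented with indegrees at most $k$. Dvo\v{r}\'ak and Mohar \cite{dm} gave layered examples showing sharpness. This is the case of an integer bound $k$ on the density of subgraphs. Theorem~\ref{thm:radius} settles all rational bounds in $[1,d/2)$, using a multidimensional version of the layered examples. We also borrow the conversion of expansion into a flow (see \cite{bs}), eigenvalue certificates on half-edges (see \cite{luman}), and Gomory's mixed-integer function (see \cite{gj}).

\textbf{Planting subgraphs in expanders.}
Gadgets are attached to expanders at well-separated places in \cite{kahale,ags}, with the aim of keeping the second adjacency eigenvalue small. We need to make that eigenvalue large while preserving a prescribed conductance. The embedding lemma in \cite{source} is stated for arbitrary graphs and without proof. Some hypothesis is needed, since a vertex of degree four already prevents an embedding in a cubic graph.

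\section{Preliminaries}

\subsection{Basic Graph Notation}

Graphs are finite and simple, and $d\ge3$ is fixed. For a vertex set $S$, let $e(S)$ be the number of edges inside $S$ and $\partial S$ the set of edges leaving it. For disjoint sets, $e(S,S')$ counts the edges between them. Subscripts name the graph when necessary. The adjacency matrix $A$ has eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$, and $\rho=\alpha_1$ is the spectral radius.

\subsection{Spectral Graph Theory and Conductance}

For a $d$-regular graph $G$ on $n$ vertices, the expansion and the conductance are
\[
h(G)=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\qquad \phi(G)=\frac{h(G)}{d}.
\]
The normalized Laplacian has eigenvalues $\lambda_i=1-\alpha_i/d$. The propagation matrix $P=(A+I)/(d+1)$ has eigenvalues $\mu_i=1-\frac{d}{d+1}\lambda_i$, so all our results translate directly to $P$. For every $f:V\to\mathbb R$,
\begin{equation}\label{eq:poincare}
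\sum_{xy\in E}(f(x)-f(y))^2\ \ge\ d\lambda_2\min_{c\in\mathbb R}\|f-c\mathbf 1\|^2 .
\end{equation}

Let $h_d^*$ be the supremum of all $h$ for which there are arbitrarily large $d$-regular graphs with $h(G)\ge h$. Bollob\'as \cite{bollobas} proved $h_d^*\ge d/2-\sqrt{d\ln2}>0$. We do not need the value of $h_d^*$, only the following known bound \cite{km}.

\begin{lemma}\label{lem:hstar}
$h_d^*\le(d-2)/2$.
\end{lemma}

\begin{proof}
Let $G$ be connected and put $t=\lceil\sqrt n\rceil$. Root a spanning tree and repeatedly detach a minimal rooted subtree with at least $t$ vertices. This partitions $G$ into at most $n/t+1$ connected pieces of size at most $dt$. At most $(d-2)n/2+n/t+1$ edges join different pieces. Put each piece into $S$ independently with probability $1/2$. Then $\mathbb E|\partial S|\le(d-2)n/4+o(n)$. Since $\operatorname{Var}|S|\le dtn/4$, we also have $\mathbb E\min(|S|,n-|S|)=n/2-o(n)$. Hence $h(G)\le(d-2)/2+o(1)$.
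\end{proof}

\section{The Smallest Spectral Gap at a Given Conductance}

\subsection{Problem Formulation}

Throughout, the threshold $h\in(0,d-2]$ is rational, as is the expansion of every graph.

\begin{definition}[Optimal Balance]
$\Lambda_d(h)$ is the infimum of $\lambda_2(G)$ over all $d$-regular graphs $G$ with $h(G)\ge h$.
\end{definition}

No rewiring with a $d$-regular output of expansion at least $h$ can go below $\Lambda_d(h)$, whatever its budget or running time.

\begin{definition}[The Program]
Choose a positive integer $q$ such that $p=q(d-h)/2$ is an integer, and let $\Theta=\{1-2j/q: j=0,\dots,q\}$. A \emph{type} is a tuple $t\in\Theta^d$ with $\sum_it_i=h$. A \emph{weight} is a function $a:\Theta\to(0,\infty)$ with $a(\theta)a(-\theta)\ge1$ for all $\theta$. Define
\[
R_d(h)=\inf_{\text{weights }a}\ \max_{\text{types }t}\ \sum_{i=1}^da(t_i).
\]
\end{definition}

The program is convex in the variables $\log a(\theta)$. Types correspond to tuples in $\{0,\dots,q\}^d$ with sum $p$. Since $q\le p\le(d-1)q$, every element of $\Theta$ occurs in some type.

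\subsection{Spectral Radius of Admissible Graphs}

Call a graph $H$ \emph{$h$-admissible} if its maximum degree is at most $d$ and
\[
d|S|-2e_H(S)\ge h|S|\qquad\text{for all }S\subseteq V(H).
\]
If $G$ is $d$-regular and $h(G)\ge h$, then every induced subgraph on at most half of the vertices is $h$-admissible, because the left side equals $|\partial_GS|$.

Give each vertex of $H$ exactly $d$ \emph{slots}. Each incident edge occupies one, and the others are \emph{free}.

\begin{lemma}[Labelling]\label{lem:label}
A graph $H$ of maximum degree at most $d$ is $h$-admissible if and only if its slots can be labelled from $\Theta$ so that the labels at each vertex form a type and the two labels of each edge sum to zero.
\end{lemma}

\begin{proof}
Given a labelling, sum the labels at the vertices of $S$. The total is $h|S|$. Edges inside $S$ contribute zero, and each of the other $d|S|-2e_H(S)$ slots contributes at most $1$.

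Conversely, let $H$ be admissible, with vertex set $V$. Join a source to each vertex with capacity $h$, give each edge capacity $1$ in both directions, and turn each free slot into an arc of capacity $1$ to a sink. The cut with $S\subseteq V$ on the source side has capacity $h(|V|-|S|)+d|S|-2e_H(S)\ge h|V|$. So some flow saturates all source arcs. Label each slot by the net flow $\theta\in[-1,1]$ leaving through it.

The numbers $j=q(1-\theta)/2$ lie in $[0,q]$, sum to $p$ at each vertex, and sum to $q$ on each edge. Each variable occurs in one vertex equation and at most one edge equation, so this system is totally unimodular. It therefore has an integer solution, which gives labels in $\Theta$.
\end{proof}

\begin{theorem}\label{thm:radius}
The supremum of $\rho(H)$ over all $h$-admissible graphs $H$ is $R_d(h)$. In particular, $R_d(h)$ does not depend on $q$ and is nonincreasing in $h$.
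\end{theorem}

\begin{proof}
\textbf{Upper bound:} Take a labelling of $H$, a weight $a$ and a real vector $f$. If the edge $xy$ has label $\theta$ at $x$, then
\[
2f(x)f(y)\le a(\theta)f(x)^2+a(-\theta)f(y)^2 .
\]
Summing over edges gives $f^{\mathsf T}Af\le\|f\|^2\max_t\sum_ia(t_i)$.

\textbf{An optimal weight:} Replacing $a(\theta)$ by $\sqrt{a(\theta)/a(-\theta)}\le a(\theta)$, we may restrict to weights with $a(\theta)a(-\theta)=1$. Let $\theta_1,\dots,\theta_J$ be the positive elements of $\Theta$. Let $\xi(\theta_i)$ be the $i$th unit vector of $\mathbb Z^J$, and put $\xi(-\theta_i)=-\xi(\theta_i)$ and $\xi(0)=0$. The restricted weights are $a(\theta)=\exp\langle u,\xi(\theta)\rangle$ with $u\in\mathbb R^J$.

Put $F_t(u)=\sum_ia(t_i)$. Every label occurs in a type, so $\max_tF_t(u)\ge\exp\|u\|_\infty$. Hence the infimum $R=R_d(h)$ is attained, and we fix a minimizer $u$. Zero lies in the convex hull of the gradients $\nabla F_t(u)$ with $F_t(u)=R$, since otherwise a separating direction would decrease all these functions. So there is a probability distribution $\nu$ on these types with $\sum_t\nu_t\nabla F_t(u)=0$. Let $m(\theta)$ be the expected number of entries equal to $\theta$ in a type drawn from $\nu$. The gradient equation says that $m(\theta)a(\theta)=m(-\theta)a(-\theta)$. Thus
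\begin{equation}\label{eq:balance}
m(-\theta)=a(\theta)^2m(\theta)\quad(\theta\in\Theta),\qquad \sum_{\theta\in\Theta} m(\theta)a(\theta)=R .
\end{equation}

\textbf{Construction:} Fix an integer $L\ge3$ and let $N\to\infty$. Implied constants do not depend on $N$. A \emph{cell} is a pair $(z,\sigma)\in\{1,\dots,L\}^J\times\{0,1\}$. Put $w(z)=\exp\langle u,z\rangle$. For each type $t$, place in this cell $\lfloor N\nu_t/w(z)^2\rfloor$ vertices whose slots are labelled by $t$.

The slots labelled $\theta$ in the cell $(z,\sigma)$ form a \emph{class} of size $Nm(\theta)/w(z)^2-O(1)$. Its \emph{partner} is the class of slots labelled $-\theta$ in the cell $(z+\xi(\theta),1-\sigma)$, if that cell exists. Partnership is symmetric. Since $w(z+\xi(\theta))=w(z)a(\theta)$, equation \eqref{eq:balance} shows that the sizes of partners differ by $O(1)$.

Join unused slots in partner classes by edges for as long as this is possible without a parallel edge. The resulting graph $H$ is admissible by Lemma~\ref{lem:label}. If a class still has an unused slot at a vertex $x$, then all unused slots of its partner are at neighbours of $x$, so there are at most $d^2$ of them. Partners have equally many used slots. Hence every class with a partner has $O(1)$ unused slots.

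Let $f=w(z)$ on the cell $(z,\sigma)$. Each cell contributes at most $N$ to $\|f\|^2$. A cell with $z\in\{2,\dots,L-1\}^J$ contributes
\[
\sum_\theta\Big(\frac{Nm(\theta)}{w(z)^2}-O(1)\Big)w(z)^2a(\theta)=NR-O(1)
\]
to $\sum_xf(x)(Af)(x)$, and the other cells contribute nonnegative amounts. Therefore $\rho(H)\ge(1-2/L)^JR-o(1)$. Now let $L\to\infty$.
\end{proof}

\subsection{Expander Embedding}

Admissibility is necessary for $H$ to be an induced subgraph of a large $d$-regular graph of expansion at least $h$. Together with Lemma~\ref{lem:hstar}, the next lemma shows that it is sufficient for every $h<h_d^*$. We know nothing about the structure of graphs with expansion close to $h_d^*$, so the proof must work for an arbitrary host.

\begin{lemma}[Expander Embedding]\label{lem:embed}
Let $h<(d-2)/2$ and $\delta>0$, and let $H$ be $h$-admissible. There are $c>0$ and $n_0$ with the following property. Let $G$ be $d$-regular on $n\ge n_0$ vertices with $h(G)\ge h+\delta$, and let $N\le cn$. By adding $O(N)$ vertices and editing $O(N)$ edges, one can obtain a $d$-regular graph $G'$ with $h(G')\ge h$ that contains the disjoint union of $N$ copies of $H$ as an induced subgraph.
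\end{lemma}

\begin{proof}
\textbf{Finding places to attach:} For $B\subseteq V(G)$ define the slack
\[
s(B)=|\partial_GB|-h|B| .
\]
It is submodular and additive over the components of $G[B]$, and $s(B)\ge\delta|B|$ when $|B|\le n/2$. In particular $s(B\cup B')\le s(B)+s(B')$ when $|B\cap B'|\le n/2$. Put $r=\lceil1/\delta\rceil$. Call a nonempty connected set $B$ \emph{weak} if $|B|\le n/2$ and $s(B)<1$. Weak sets have fewer than $r$ vertices. A vertex is \emph{safe} if it lies in no weak set, and an edge is safe if both its ends are.

We claim that for large $n$:
\begin{quote}
$(*)$ If $1\le|X|\le r$, then some neighbour of $X$ outside $X$ lies in no weak set disjoint from $X$.
\end{quote}
Otherwise choose, for each edge of $\partial X$, a weak set that avoids $X$ and contains the outer end of that edge. The union $U$ of these sets has $s(U)\le|\partial X|$. Every edge leaving $X$ enters $U$, so
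\[
s(U\cup X)=s(U)-|\partial X|-h|X|<0 .
\]
This is impossible, since $|U\cup X|\le dr^2+r\le n/2$.

Every ball of radius $r$ contains a safe vertex. If not, cover the ball by an inclusion-minimal family of weak sets, and let $B$ be a member containing the centre. Let $X$ consist of the vertices of $B$ that lie in no other member. It is nonempty by minimality. Each neighbour of $X$ outside $X$ lies in the ball, hence in a member other than $B$, and that member avoids $X$. This contradicts $(*)$.

Applying $(*)$ to a single safe vertex shows that it has a safe neighbour. Let $M$ be a maximal family of safe edges at pairwise distance greater than $2r$. Every vertex is within distance $3r+1$ of $M$, so $|M|\ge n/(2d^{3r+2})$.

Let $j(B)$ count the edges of $M$ with an end in $B$. Then
\begin{equation}\label{eq:slack}
s(B)\ge j(B)\qquad\text{whenever }|B|\le n/2 .
\end{equation}
It suffices to check this for connected $B$. If $j(B)=0$ it is clear. If $j(B)=1$, then $B$ contains a safe vertex and so is not weak. If $j(B)\ge2$, then by connectivity $B$ has at least $r$ vertices within distance $r$ of each of these edges. These neighbourhoods are disjoint, so $s(B)\ge\delta r\,j(B)\ge j(B)$.

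\textbf{Padding:} We extend $H$ to a graph $\widehat H$ in which $H$ is induced, each vertex $x$ has degree $d-2\pi(x)$ for an integer $\pi(x)\ge0$, and
\begin{equation}\label{eq:pad}
|\partial_{\widehat H}Y|+\sum_{x\in Y}\pi(x)\ge h|Y|\qquad\text{for all }Y\subseteq V(\widehat H).
\end{equation}
For \eqref{eq:pad} it is enough to give a flow of size at most $1$ on each edge whose net outflow at each $x$ is at least $h-\pi(x)$. On the edges of $H$ use the labels from Lemma~\ref{lem:label}. Fill each free slot with an edge to a new vertex, and send one unit along it away from $H$. Vertices of $H$ now have degree $d$ and net outflow at least $h$.

\emph{Even $d$:} Extend each new vertex $x_1$ to a path $x_1\dots x_\ell$, and send $1-i/\ell$ from $x_i$ to $x_{i+1}$. The number of free slots is even, so the last vertices of the paths can be paired by edges of flow zero. Every new vertex has $\pi=(d-2)/2>h$ and net outflow $-1/\ell$. This suffices for large $\ell$.

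\emph{Odd $d$:} Make each new vertex the root of a complete $(d-1)$-ary tree with levels $1,\dots,\ell$. Send $y_i$ along each edge entering level $i$, where $y_1=1$ and $y_{i+1}=(y_i+h)/(d-1)$. These numbers decrease to $h/(d-2)<1/2$, so we can choose $\ell$ with $y_\ell\le1/2$. Internal vertices have net outflow $h$. Leaves have $\pi=(d-1)/2$ and net outflow $-y_\ell\ge h-\pi$.

\textbf{Splicing:} Add $N$ disjoint copies of $\widehat H$ to $G$, with $n_1$ vertices in total. Assign $\pi(x)$ edges of $M$ to each new vertex $x$, using no edge twice. Replace each edge $uv$ assigned to $x$ by $ux$ and $xv$. For small enough $c$ there are enough edges in $M$, and also $(h+\delta)(n-n_1)\ge h(n+n_1)$. The resulting graph $G'$ is simple and $d$-regular, and it has the required induced subgraph.

Let $S\subseteq V(G')$ with $|S|\le(n+n_1)/2$, and put $B=S\cap V(G)$ and $Y=S\setminus B$. If a replaced edge $uv$ is cut by $B$, then $ux$ or $xv$ is cut by $S$. So when $|B|>n/2$,
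\[
|\partial_{G'}S|\ge|\partial_GB|\ge(h+\delta)(n-n_1)/2\ge h|S| .
\]
Now let $|B|\le n/2$. Each edge $uv$ that is assigned to a vertex of $Y$ and has no end in $B$ produces a further cut edge. There are at least $\sum_{x\in Y}\pi(x)-j(B)$ such edges. Counting also the cut edges inside the copies of $\widehat H$, and using \eqref{eq:pad} and \eqref{eq:slack}, we get
\[
|\partial_{G'}S|\ge|\partial_GB|+h|Y|-j(B)=h|S|+s(B)-j(B)\ge h|S| .\qedhere
\]
\end{proof}

\subsection{The Exact Trade-off}

\begin{theorem}\label{thm:main}
Every $d$-regular graph $G$ with $h(G)\ge h$ satisfies $\lambda_2(G)\ge1-R_d(h)/d$. If $h<h_d^*$, then
\[
\Lambda_d(h)=1-\frac{R_d(h)}{d}.
\]
Moreover, in that case, for each $\varepsilon>0$ there are $c'>0$ and arbitrarily large $d$-regular graphs of expansion at least $h$ in which at least a $c'$ fraction of the eigenvalues $\lambda_i$ are at most $1-R_d(h)/d+\varepsilon$.
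\end{theorem}

\begin{proof}
\textbf{Lower bound:} Let $f\perp\mathbf 1$ be an eigenvector for $\alpha_2$. Choose its sign so that the nonempty set $W=\{f>0\}$ contains at most half of the vertices. For $x\in W$, the sum of $f$ over the neighbours of $x$ in $W$ is at least $\alpha_2f(x)$. Thus $\alpha_2\le\rho(G[W])$. The graph $G[W]$ is $h$-admissible, so $\alpha_2\le R_d(h)$ by Theorem~\ref{thm:radius}.

\textbf{Matching examples:} By Theorem~\ref{thm:radius} there is an $h$-admissible $H$ with $\rho(H)\ge R_d(h)-\varepsilon$. Choose $\delta>0$ with $h+\delta<h_d^*$, and take arbitrarily large hosts of expansion at least $h+\delta$. By Lemma~\ref{lem:hstar}, we may apply Lemma~\ref{lem:embed} with $N=\lfloor cn\rfloor$. The resulting graph $G'$ has $O(n)$ vertices and $h(G')\ge h$. Cauchy interlacing gives $\alpha_N(G')\ge\rho(H)$.
\end{proof}

\section{Sharp Constants in Cheeger's Inequality}

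\subsection{Evaluating the Program}

\begin{lemma}\label{lem:eval}
Put $k=\lfloor d/2\rfloor$.
\begin{enumerate}
\item $R_d(h)\le\sqrt{d^2-h^2}$, with equality if and only if $d-h$ is an even integer. If $d-h$ is an odd integer, then $R_d(h)=1+\sqrt{(d-1)^2-h^2}$.
\item If $h\le1$, then $d-R_d(h)\ge h^2/(4k+2h^2)$.
\item As $h\to0$, $d-R_d(h)\le(1+o(1))\,h^2/(4k)$.
\item If $h\le1/2$, then $3-R_3(h)\ge h^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a$ is convex on $[-1,1]$, the maximum of $\sum_ia(t_i)$ over the polytope $\{t\in[-1,1]^d:\sum_it_i=h\}$ is attained at a vertex. At a vertex, $d-1$ coordinates are $\pm1$. The absolute value of the remaining one is the distance $\eta\in[0,1]$ from $h-(d-1)$ to $2\mathbb Z$. For $x>0$, the function $a(\theta)=\sqrt{1+x^2\theta^2}-x\theta$ is convex and satisfies $a(\theta)a(-\theta)=1$. Hence
\begin{equation}\label{eq:explicit}
R_d(h)\le(d-1)\sqrt{1+x^2}+\sqrt{1+x^2\eta^2}-xh .
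\end{equation}

\textbf{Part 1:} Taking $x=h/\sqrt{d^2-h^2}$ gives $R_d(h)\le\sqrt{d^2-h^2}$. The inequality is strict unless $\eta=1$, that is, unless $d-h$ is an even integer. In that case there is a type with all entries $\pm1$, and every weight satisfies
\[
\tfrac{d+h}{2}\,a(1)+\tfrac{d-h}{2}\,a(-1)\ge\sqrt{d^2-h^2}.
\]
If $d-h$ is an odd integer, then $\eta=0$, and $x=h/\sqrt{(d-1)^2-h^2}$ gives the upper bound. Here $q$ is even, so there is a type with one entry $0$ and all others $\pm1$. Since $a(0)\ge1$, it gives the lower bound in the same way.

\textbf{Part 2:} Use $\sqrt{1+y}\le1+y/2$ in \eqref{eq:explicit} and take $x=h/(d-1+\eta^2)$. This gives $d-R_d(h)\ge h^2/(2(d-1+\eta^2))$. For even $d$ we have $d-1+\eta^2\le2k$. For odd $d$ we have $\eta=h$ and $d-1=2k$.

\textbf{Part 3:} By monotonicity it suffices to treat $h=1/M$ for large integers $M$. Take $q=2M$ and write an optimal weight as $a(j/M)=e^{-u_j}$, where $-M\le j\le M$ and $u_{-j}=-u_j$. Put $\gamma=d-R_d(h)>0$. For any indices $j_1,\dots,j_d$ with sum $1$,
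\begin{equation}\label{eq:types}
\sum_ie^{-u_{j_i}}\le d-\gamma,\qquad\text{and hence}\qquad\sum_iu_{j_i}\ge0,
\end{equation}
because $e^{-y}\ge1-y$. Let $s=\lfloor\sqrt M\rfloor$ and $m=\lfloor(M-s)/(s+2)\rfloor$. Apply the second inequality to $(j+1,-j)$, to $(i+j+1,-i,-j)$ and to $(M-s,s+1,-M)$, each padded with zeros. Whenever the indices are in range, we obtain
\[
u_{j+1}\ge u_j,\qquad u_{i+j+1}\ge u_i+u_j,\qquad u_M-u_{M-s}\le u_{s+1}.
\]
The first two give $u_{M-s}\ge u_{m(s+2)-1}\ge m\,u_{s+1}\ge0$. By the third, some $j\in[M-s,M-1]$ has
\[
0\le u_{j+1}-u_j\le\frac{u_{s+1}}{s}\le\frac{u_j}{ms}.
\]
Now apply the first inequality of \eqref{eq:types} to one copy of $j+1$, $k-1$ copies of $j$, $k$ copies of $-j$, and $d-2k$ zeros. Since $e^{-y}$ is $1$-Lipschitz for $y\ge0$,
\[
d-\gamma\ \ge\ 2k\cosh u_j+(d-2k)-(u_{j+1}-u_j)\ \ge\ d+ku_j^2-\frac{u_j}{ms}.
\]
Thus $\gamma\le1/(4km^2s^2)$, and $ms=(1-o(1))M$.

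\textbf{Part 4:} Put $x=h/2$ and
\[
g(\theta)=\max\Big\{\frac{h-\theta}{1+h},\frac{\theta-h}{1-h}\Big\},\qquad a(\theta)=1-x\theta+\frac{x^2}{2}g(\theta).
\]
(The function $1-g$ is a rescaled Gomory function.) Then $g\ge0$, $g(\pm1)=1$ and $g(h)=0$, and $a$ is positive and convex. The vertices of the polytope are the permutations of $(1,-1,h)$, where $\sum_ia(t_i)=3-xh+x^2=3-h^2/4$.

It remains to check that $a$ is a weight. For $0\le\theta\le1$ we have $a(\theta)a(-\theta)\ge1+x^2\psi(\theta)/2$, where
\[
\psi(\theta)=g(\theta)(1+x\theta)+g(-\theta)(1-x\theta)-2\theta^2 .
\]
On $[0,h]$, the function $\psi(\theta)=(2h-h\theta^2)/(1+h)-2\theta^2$ is decreasing, and $\psi(h)=h(2-2h-3h^2)/(1+h)>0$. On $[h,1]$ it is a quadratic with leading coefficient $\frac{x}{1-h}-\frac{x}{1+h}-2<0$, and $\psi(1)=0$. So $\psi\ge0$ on $[0,1]$.
\end{proof}

By Theorem~\ref{thm:main} and Part 1, Mohar's bound is sharp at $h<h_d^*$ exactly when $d-h$ is an even integer. For example, $h_{10}^*>2$, so for $d=10$ it is sharp at conductance $1/5$. At conductance $1/10$ it gives $(10-\sqrt{99})/10\approx0.00501$, while the true infimum is $(9-\sqrt{80})/10\approx0.00557$.

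\subsection{The Two Constants}

\begin{theorem}\label{thm:cheeger}
Let $G$ be a connected $d$-regular graph with conductance $\phi$ and $h=d\phi<1$. Then
\[
\frac{d\,\phi^2}{4\lfloor d/2\rfloor+2h^2}\ \le\ \lambda_2\ \le\ \frac{2(d-2)}{d}\cdot\frac{\phi}{(1-\sqrt h)^2}.
\]
Both bounds are asymptotically attained: over connected $d$-regular graphs,
\[
\liminf_{\phi\to0}\frac{\lambda_2}{\phi^2}=\frac{d}{4\lfloor d/2\rfloor},\qquad
\limsup_{\phi\to0}\frac{\lambda_2}{\phi}=\frac{2(d-2)}{d}.
\]
Moreover, $\lambda_2\ge\frac34\phi^2$ for every cubic graph with $\phi\le1/6$, and hence for all but finitely many cubic graphs.
\end{theorem}

\begin{proof}
\textbf{The lower constant:} The two lower bounds follow from Theorem~\ref{thm:main} and Parts 2 and 4 of Lemma~\ref{lem:eval}. Monien and Preis \cite{mp} proved that cubic graphs on $n$ vertices have bisection width at most $(1/6+o(1))n$. So they have $\phi\le1/9+o(1)$, which gives the last assertion.

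For sharpness, let a threshold $h_0$ tend to $0$. Theorem~\ref{thm:main} and Part 3 give graphs with $\phi\ge h_0/d$ and $d\lambda_2\le(1+o(1))h_0^2/(4\lfloor d/2\rfloor)$. Their conductance tends to $0$ because $\phi^2\le2\lambda_2$.

\textbf{The upper bound:} Put $\kappa=(d-2)/d$. Choose $S$ with $0<|S|\le n/2$ and $b=|\partial S|=h|S|$. Let $\chi$ be $1$ on $S$ and $-1$ elsewhere. Let the level $j(x)$ be the distance from $x$ to the set of ends of edges in $\partial S$, and define
\[
f(x)=\chi(x)\Big(1-\frac2d(d-1)^{-j(x)}\Big).
\]
There are at most $2b(d-1)^j$ vertices at level $j$. For $j\ge1$, there are at most $2b(d-1)^j$ edges between levels $j-1$ and $j$, and $f$ changes by $2\kappa(d-1)^{-j}$ along each. It changes by $2\kappa$ along edges of $\partial S$ and is constant along all other edges. Hence
\[
\sum_{xy\in E}(f(x)-f(y))^2\le4\kappa^2b\Big(1+\frac{2}{d-2}\Big)=4\kappa b,
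\]
and
\[
\|f-\chi\|^2\le\frac{8b(d-1)}{d^2(d-2)}\le2b .
\]
The squared distance from $\chi$ to the constants is $4|S|(n-|S|)/n\ge2|S|$. So the distance from $f$ to the constants is at least $\sqrt{2|S|}\,(1-\sqrt h)$, and \eqref{eq:poincare} gives $d\lambda_2\le2\kappa h/(1-\sqrt h)^2$.

\textbf{Sharpness of the upper constant:} Take $d$-regular graphs $G_0$ on $n\to\infty$ vertices, with $d\lambda_2(G_0)\ge\gamma$ for a constant $\gamma>0$, and with an edge $uv$ whose $r$-neighbourhood induces a tree, where $r\to\infty$. Random regular graphs provide these, since they have a uniform gap \cite{friedman} and a bounded expected number of cycles of each fixed length. Form $G$ from two copies of $G_0$ by replacing $uv,u'v'$ with $uv',u'v$. Then $h(G)\le2/n$.

Functions that agree on the two copies contribute the spectrum of $G_0$. Functions $(f,-f)$ contribute to $dI-A$ the eigenvalues of the quadratic form
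\[
Q(f)=(f(u)+f(v))^2+\sum_{xy\in E(G_0)\setminus\{uv\}}(f(x)-f(y))^2 .
\]
Let $f$ minimize $Q$ subject to $\|f\|^2=n$. Then $Q(f)\le Q(\mathbf 1)=4$, and $d\lambda_2(G)=Q(f)/n$ for large $n$. Write $f=m\mathbf 1+f_0$ with $f_0\perp\mathbf 1$. Let $m_u$ be the average of $f$ over the $(d-1)^r$ vertices at depth $r$ in the branch at $u$, and define $m_v$ likewise. Both are within $\zeta=\|f_0\|(d-1)^{-r/2}$ of $m$.

The difference $m_u-f(u)$ is a linear combination of the edge differences in that branch, with coefficient $(d-1)^{-i}$ on each of the $(d-1)^i$ edges at depth $i$. The squares of these coefficients sum to at most $1/(d-2)$. The Cauchy--Schwarz inequality therefore gives
\[
|m_u-f(u)|\le2,\qquad|m_v-f(v)|\le2,\qquad(m_u+m_v)^2\le Q(f)/\kappa .
\]
By \eqref{eq:poincare} for $G_0$,
\[
\gamma\|f_0\|^2\le Q(f)+(f(u)-f(v))^2\le4+(4+2\zeta)^2 .
\]
Since $r\to\infty$, this forces $\|f_0\|=O(1)$. Thus $\zeta\to0$ and $m^2=1-\|f_0\|^2/n\to1$, so $Q(f)\ge4\kappa-o(1)$. We conclude that $G$ is connected and $d\lambda_2(G)\ge(2\kappa-o(1))\,h(G)$.
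\end{proof}

\section{Reaching the Optimum by Rewiring}

Lemma~\ref{lem:embed} adds vertices, whereas rewiring as defined in \cite{source} keeps the vertex set. When the host has no short cycles, edge switches are enough.

\begin{theorem}\label{thm:rewire}
For all $h$ and $\delta,\varepsilon>0$ there are $K$ and $n_0$ with the following property. Let $G=(V,E)$ be $d$-regular with $|V|\ge n_0$, $h(G)\ge h+\delta$ and girth greater than $r=\lceil2d/\delta\rceil$. Then there is a $d$-regular graph $G'=(V,E')$ with
\[
|E'\triangle E|\le K,\qquad h(G')\ge h,\qquad\lambda_2(G')\le1-R_d(h)/d+\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $H$ consist of two disjoint copies of an $h$-admissible graph of spectral radius at least $R_d(h)-\varepsilon$. Identify $V(H)$ with a set $Z\subseteq V$ of vertices at pairwise distance greater than $2r+2$. For each edge $xy$ of $H$, choose edges $xx'$ and $yy'$ of $G$ not chosen before, and replace them by $xy$ and $x'y'$. This makes $K=4|E(H)|$ edits and keeps the graph simple and $d$-regular. Since $G'[Z]=H$, interlacing gives the bound on $\lambda_2$.

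Let $|S|\le|V|/2$, and put $Y=S\cap Z$ and $B=S\setminus Z$. By admissibility, at least $h|Y|$ edges of $G'$ leave $Y$, and at most $e_G(B,Z)$ of them enter $B$. All edges of $G$ from $B$ to $V\setminus(B\cup Z)$ survive. With $s(B)=|\partial_GB|-h|B|$ as before,
\[
|\partial_{G'}S|\ge h|S|+s(B)-2e_G(B,Z).
\]
It suffices to prove $s(C)\ge2e_G(C,Z)$ for each component $C$ of $G[B]$. Let $j$ be the number of vertices of $Z$ adjacent to $C$ in $G$. If $|C|\ge r$, then connectivity of $C$ and the spacing of $Z$ give $|C|\ge rj$. So $s(C)\ge\delta rj\ge2dj\ge2e_G(C,Z)$. If $|C|<r$, then $j\le1$. By the girth assumption, $C$ induces a tree and $e_G(C,Z)\le1$. In this case $s(C)=(d-2-h)|C|+2\ge2$.
\end{proof}

\section{Discussion}

The dependence on parity has a simple source. Expansion $h$ provides a flow with net outflow $h$ at each vertex of a small set. The weighted estimate behind Mohar's bound is tight only at vertices whose $d$ edges all carry a full unit, in one direction or the other. This requires $d-h$ to be an even integer. When $d$ is odd and $h$ is small, the best a vertex can do is saturate $d-1$ edges and leave one almost idle. That accounts for the factor $d/(d-1)$.

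The slow smoothing in Theorem~\ref{thm:main} is not confined to one special feature vector. If the initial features are independent standard Gaussians, their expected squared distance from the constants after $L$ applications of $P$ is $\sum_{i\ge2}\mu_i^{2L}$. In our examples a positive fraction of the $\mu_i$ are within $\varepsilon$ of the largest value that the conductance permits for $\mu_2$. This fraction depends on $\varepsilon$, as does the budget in Theorem~\ref{thm:rewire}, and we have optimized neither.

Some questions remain. Our examples do not cover the endpoint $h=h_d^*$. We have no closed form for $R_d(h)$ at general non-integer $h$. The largest possible gap at a given conductance is determined here only to first order as $\phi\to0$. Finally, Lemma~\ref{lem:embed} says which graphs can be embedded, but not how small the host can be.

\section{Conclusion}

For regular graphs, the optimal balance between conductance and spectral gap is the value of a finite convex program. Its feasible solutions prove lower bounds on the gap, and its optimality conditions produce graphs that meet them in the limit. This gives the limit of all degree-preserving rewiring of regular graphs. Together with a matching analysis of the upper bound, it also gives the optimal constants in Cheeger's inequality for every degree.

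\end{document}
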